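# MEAN-FIELD TRACE LAWS WITHOUT CONVEXITY OR FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a likelihood depends on an informed subspace, mean-field variational inference distorts predictive uncertainty according to a trace law. This law is known for Gaussian factors, a smooth convex loss, and a fixed number of parameters. We remove these restrictions. For a fixed informed dimension and any continuous coercive loss of at most exponential growth, we reduce inference over all product measures to a finite-dimensional variational problem. The parameter dimension, the subspace, and the block structure may vary arbitrarily with the sample size $n$. For a loss with a unique minimizer, mean field is consistent if and only if an explicit effective support is $o(n)$. Beyond this threshold the trace law becomes a self-consistency equation for a Gaussian-smoothed loss, and the approximation can select the wrong basin. Below it, for smooth and possibly nonconvex losses, we determine the whole covariance matrix with a sharp relative error and dimension-free constants.

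## 1 INTRODUCTION

Bayesian low-rank adapters attach uncertainty to a small part of a pretrained model, often through a factorized approximation of the posterior. Anonymous (2027) studied the cost of this factorization when the likelihood sees only $m$ linear combinations of $p$ parameters. Their Theorem 3.2 and Corollary 3.3 show that the informed variance ratios of the best diagonal Gaussian sum asymptotically to the number $s$ of coordinates that meet the informed subspace. A faithful approximation would give $m$.

That result sends $n\to\infty$ with $p$ fixed, and it requires a smooth convex loss. Its authors list these assumptions as limitations. Their full Qwen adapter, for example, has $p=2560$ stochastic coordinates against $n=2000$ adaptation prompts. This raises a question: *what does mean field do when the adapter is as large as the data set and the loss is not convex?*

The answer is governed by an effective support, which counts only the coordinates on which the data outweigh the prior. We make three contributions.

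1. In Section 3, we find the limit of mean-field inference at every growth rate of $p$, without convexity, smoothness, or Gaussian factors (Theorem 3.2).
2. From this limit we obtain a necessary and sufficient condition for consistency (Corollary 3.3), and the trace law that holds when the condition fails (Corollary 3.4).
3. In Section 4, we prove a finite-sample trace law for smooth nonconvex losses, with constants independent of $p$, $m$, the subspace, and the blocks (Theorem 4.2). It contains the earlier theorem, and its rate cannot be improved (Proposition 4.5).

Appendix A contains the proofs.

### 1.1 Related literature

The closest result is that of Anonymous (2027). We use their model, and the trial-distribution and centered Taylor steps of Section 4 follow their proof. For Gaussian targets, Margossian & Saul (2023) analyze variance shrinkage. Odgers et al. (2026) establish predictive inflation in conjugate regression, including a high-dimensional example whose predictive variance returns to the prior. Coker et al. (2022) prove a related reversion for wide networks.

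Normal approximations of mean-field posteriors are given by Wang & Blei (2019), Han & Yang (2019), and, in increasing dimension, Yan et al. (2025). These concern regimes in which the approximation concentrates. Katsevich & Rigollet (2024) bound the relative covariance error of full Gaussian variational inference by order $d^2/n$ in dimension $d$. Katsevich & Katsevich (2026) extend Laplace expansions toward $d=o(n)$. Neither of these two papers treats factorized families. High-dimensional limits of mean field are available for linear regression (Mukherjee & Sen, 2022; Qiu, 2023), and Lacker et al. (2024) treat strongly log-concave targets. We know of no earlier limit formula or consistency criterion that covers a general informed-subspace loss with arbitrary designs.

The effective support is a blockwise version of the effective number of parameters of MacKay (1992). The preference of noisy weights for flat minima goes back to Hinton & van Camp (1993) and Hochreiter & Schmidhuber (1997). Our main new tool, Lemma A.1, combines the classical truncation of triangular arrays (Kallenberg, 2002) with the inequality of Anderson (1955).

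### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices and derivative tensors. The Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The letter $Z$ denotes a standard Gaussian vector, $\sigma$ the logistic function, and $\Rightarrow$ weak convergence. For $S\succeq0$, the Gaussian smoothing of $f$ is $f_S(\beta)=\mathbb Ef(\beta+S^{1/2}Z)$.

## 2 MODEL, FAMILIES, AND EFFECTIVE SUPPORT

Let $\gamma=N(0,I_p)$ and $n\ge1$, and consider

$$\pi_n(dz)\propto e^{-n\ell(U^\top z)}\gamma(dz),\qquad U\in\mathbb R^{p\times m},\qquad \min\ell=0. \tag{1}$$

Until Section 4 we assume $U^\top U=I_m$. Partition the coordinates into blocks $b$. Let $z_b$, $U_b$, and $\gamma_b$ be the corresponding coordinates, rows of $U$, and prior marginal. The informed variable is

$$T=U^\top z=\sum_bX_b,\qquad X_b=U_b^\top z_b.$$

The family $\mathcal Q_{\rm prod}$ contains all laws with independent blocks, and $\mathcal Q_{\rm Gauss}$ contains its nondegenerate Gaussian members. Up to a constant, $\mathrm{KL}(q\|\pi_n)$ equals

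$$F_n(q)=\mathrm{KL}(q\|\gamma)+n\,\mathbb E_q\ell(T). \tag{2}$$

Singleton blocks give ordinary mean field. With a single block, the minimizer over $\mathcal Q_{\rm prod}$ is $\pi_n$ itself.

For an $m\times m$ matrix $H\succeq0$, define

$$\begin{aligned}
D_n(H)&=\bigoplus_b(I+nU_bHU_b^\top)^{-1},& S_n(H)&=U^\top D_n(H)U,\\
s_n(H)&=\operatorname{tr}\{I-D_n(H)\},& \Gamma_n(H)&=-\log\det D_n(H).
\end{aligned} \tag{3}$$

We call $s_n(H)$ the *effective support* at curvature $H$. For singleton blocks with rows $u_j^\top$,

$$s_n(H)=\sum_j\frac{n\,u_j^\top Hu_j}{1+n\,u_j^\top Hu_j}.$$

The function $\Gamma_n$ is concave, and direct calculation gives

$$\begin{gathered}
\nabla\Gamma_n(H)=nS_n(H),\qquad n\operatorname{tr}\{HS_n(H)\}=s_n(H)\le\Gamma_n(H),\\
2\,\mathrm{KL}\{N(\mu,D_n(H))\,\|\,\gamma\}=\|\mu\|^2+\Gamma_n(H)-s_n(H).
\end{gathered} \tag{4}$$

Because inversion reverses the matrix order,

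$$H\preceq\tau H',\quad\tau\ge1\qquad\text{implies}\qquad D_n(H')\preceq\tau D_n(H). \tag{5}$$

Neither (4) nor (5) uses orthonormality of $U$.

## 3 DISTORTION AT EVERY ADAPTER SIZE

We first let the design vary freely and ask very little of the loss.

**Assumption 3.1.** *The dimension $m$ and the loss $\ell$ are fixed. The loss is continuous, tends to infinity as $\|t\|\to\infty$, and satisfies $\ell(t)\le Ce^{C\|t\|}$ for some $C$. The dimension $p$, the matrix $U$, and the partition are arbitrary functions of $n$.*

The concave functions $G_n=\Gamma_n/n$ vanish at zero, and their gradients satisfy $0\preceq S_n(H)\preceq I$. By Arzelà–Ascoli, every subsequence has a further subsequence along which

$$G_n\to G\quad\text{locally uniformly on }\{H\succeq0\}. \tag{6}$$

Thus (6) places no restriction on the design. For $\beta\in\mathbb R^m$ and $S\succeq0$, set

$$\mathcal I(S)=\tfrac12\sup_{H\succeq0}\{G(H)-\operatorname{tr}(HS)\},\qquad \Phi(\beta,S)=\ell_S(\beta)+\mathcal I(S). \tag{7}$$

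A sequence $q_n\in\mathcal Q$ is *near-optimal* in a family $\mathcal Q$ if $F_n(q_n)\le\inf_{\mathcal Q}F_n+o(n)$.

The idea behind (7) is that independent blocks cannot cancel one another's noise. Their small fluctuations add up to a Gaussian component of $T$, and $\mathcal I(S)$ is the entropy per observation needed to reduce that component to covariance $S$.

**Theorem 3.2 (Informed-subspace limit for arbitrary designs).** *Under Assumption 3.1 and along (6), the function $\Phi$ attains a finite minimum $\Phi_*$, and*

$$\lim_n\frac1n\inf_{\mathcal Q_{\rm prod}}F_n=\lim_n\frac1n\inf_{\mathcal Q_{\rm Gauss}}F_n=\Phi_*. \tag{8}$$

*If $q_n$ is near-optimal in either family, the laws of $T$ under $q_n$ are tight. Every weak limit has the form $N(0,S)*\nu$, where $(\beta,S)$ minimizes $\Phi$ for $\nu$-almost every $\beta$. In particular, if $\Phi$ has a unique minimizer $(\beta,S)$, then $T\Rightarrow N(\beta,S)$.*

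Appendices A.2 and A.3 give the proof. The last conclusion also determines the limiting mean and variance of every bounded continuous function of $T$, such as a class probability. The next two corollaries are proved in Appendix A.4.

**Corollary 3.3 (Exact consistency threshold).** *Suppose Assumption 3.1 holds and $\ell$ has a unique minimizer $t_0$. For every near-optimal sequence in either family,*

$$T\to t_0\text{ in probability}\qquad\Longleftrightarrow\qquad s_n(I)=o(n). \tag{9}$$

A single block has $s_n(I)\le m$, so the exact posterior always concentrates. Any failure in (9) is caused by factorization, and non-Gaussian factors do not repair it.

**Corollary 3.4 (Self-consistent trace law).** *In Theorem 3.2, suppose also that $\ell$ is $C^2$ with bounded Hessian. Let $(\beta,S)$ minimize $\Phi$, and put $H=\nabla^2\ell_S(\beta)$. Then $\nabla\ell_S(\beta)=0$ and $H\succeq0$, and $S$ is a supergradient of $G$ at $H$. If $H\succ0$, then*

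$$S=\lim_nS_n(H),\qquad \operatorname{tr}(HS)=\lim_n\frac{s_n(H)}n. \tag{10}$$

*If $\nabla^2\ell\succ0$ everywhere, then $H\succ0$ and the minimizer of $\Phi$ is unique.*

The trace identity therefore survives the loss of consistency. The curvature at $t_0$ is replaced by the average curvature under the approximation's own noise.

Both examples below use $m=1$, singleton blocks, $u_j=p^{-1/2}$, and $p/n\to\alpha\in(0,\infty)$. In this design

$$G(H)=\alpha\log(1+H/\alpha),\qquad \mathcal I(v)=\begin{cases}\frac\alpha2(v-1-\log v),&v\le1,\\0,&v>1.\end{cases} \tag{11}$$

The calculations are in Appendix A.5.

**Example 3.5 (Correct probability, incorrect log-odds).** Let $\ell(t)=\log(1+e^t)-\rho t$ up to a constant, with $\rho\in(1/2,1)$. Then $T\Rightarrow T_\infty\sim N(\beta,v)$, where

$$\mathbb E\sigma(T_\infty)=\rho,\qquad \frac1v=1+\frac{\rho(1-\rho)-\operatorname{Var}\sigma(T_\infty)}{\alpha},\qquad \beta>\log\frac{\rho}{1-\rho}.$$

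The integrated probability is asymptotically exact. The mean and variance of the limiting log-odds are both wrong by amounts of order one.

**Example 3.6 (Selection of the wrong basin).** Let $\ell(t)=\min\{t^2,\frac14+\frac14(t-a)^2\}$. The exact posterior concentrates at zero. Let $\alpha_c\approx0.57$ be the unique solution of

$$\alpha\log\frac{\alpha+2}{\alpha+1/2}=\frac12.$$

Fix $\alpha\ne\alpha_c$ and take $a$ sufficiently large. Every minimizer of $\Phi$ has $v\le1$. It satisfies $|\beta|\le3$ if $\alpha<\alpha_c$, and $|\beta-a|\le3$ if $\alpha>\alpha_c$. Already at $p=n$, the globally optimal product measure can be arbitrarily far from the posterior.

## 4 WHAT HOLDS AT FINITE SAMPLE SIZE

Below the threshold, the limit in Theorem 3.2 is degenerate when $\ell$ has a unique minimizer. For smooth losses we now resolve the covariance on its own scale. In this section $m$ and $\ell$ may also depend on $n$, and $U$ need not have orthonormal columns.

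**Assumption 4.1.** *For constants $0<c\le1\le L$:*

*(i) $\ell\in C^4$, and $\|\nabla^k\ell(t)\|\le L$ for all $t$ and $k=2,3,4$.*

*(ii) $\ell(t_0)=0$, and $\ell(t)\ge c\min\{\|t-t_0\|^2,1\}$ for all $t$.*

*(iii) $\|U\|=1$, and $t_0=U^\top Uw$ for some $w\in\mathbb R^m$.*

The loss may be bounded and may have many local minima. For orthonormal columns, (iii) holds with $w=t_0$. It also allows a likelihood that depends on all $p$ directions with decaying sensitivity.

Put $J=\nabla^2\ell(t_0)$, so that $2cI\preceq J\preceq LI$. Write $D_*=D_n(J)$, $S_*=S_n(J)$, $s_*=s_n(J)$, and

$$\eta=\frac{\Gamma_n(J)+\|w\|^2}{n},\qquad \varepsilon=\frac{s_*+\|w\|}{n}. \tag{12}$$

**Theorem 4.2 (Dimension-free covariance law).** *There are $\eta_0,C>0$, depending only on $c$ and $L$, such that the following holds under Assumption 4.1 whenever $\eta\le\eta_0$. The objective $F_n$ has a minimizer over $\mathcal Q_{\rm prod}$ and a unique minimizer over $\mathcal Q_{\rm Gauss}$. Every minimizer $q$ in either family satisfies*

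$$\|\mathbb E_qT-t_0\|\le C\varepsilon,\qquad (1-C\varepsilon)D_*\preceq\operatorname{Cov}_q(z)\preceq(1+C\varepsilon)D_*. \tag{13}$$

The proof, in Appendices A.6 and A.7, shows that each optimal factor obeys a Poincaré inequality up to a negligible error, although it need not be log-concave.

**Corollary 4.3 (Finite-sample trace law and predictive variance).** *In the setting of Theorem 4.2,*

$$\big|\,n\operatorname{tr}\{J\operatorname{Cov}_q(T)\}-s_*\big|\le C\varepsilon s_*. \tag{14}$$

*If $f\in C^3(\mathbb R^m)$ has $\|\nabla^kf\|\le1$ for $k=1,2,3$, and $a=\nabla f(t_0)$, then*

$$\big|\operatorname{Var}_qf(T)-a^\top S_*a\big|\le C\varepsilon\|S_*\|. \tag{15}$$

**Remark 4.4 (The fixed-dimensional case).** The assumptions of Anonymous (2027) imply Assumption 4.1. With the model fixed, $\eta=O(n^{-1}\log n)$ and $\varepsilon=O(n^{-1})$. Singleton blocks give $(D_*)_{jj}=(1+nu_j^\top Ju_j)^{-1}$ and $s_*=s+O(n^{-1})$. Hence (13)–(15) recover their informed inflation, null collapse, and predictive variances, with the same remainders. A single block gives their expansion of the exact posterior. It also gives their structured optimum, since by (18) below the best full Gaussian belongs to their prior-complement family.

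**Proposition 4.5 (Sharpness).** *The following hold in both families, with singleton blocks.*

*(a) Take the logistic loss with $\rho=1/2$, $m=1$, and $u_j=p^{-1/2}$, so that $\varepsilon=s_*/n$. There is $\delta>0$ such that, whenever $p\le\delta n$, every minimizer has $\operatorname{Var}_q(z_j)\ge(1+\varepsilon/8)(D_*)_{jj}$ for all $j$.*

*(b) There is a sequence of models with fixed $c,L$ and growing $m$ for which $\varepsilon\to0$ but (13) fails. Thus the hypothesis on $\eta$ cannot be replaced by the same hypothesis on $\varepsilon$.*

Corollary 4.3 and Proposition 4.5 are proved in Appendix A.8.

## 5 CONCLUDING REMARKS

The effective support determines how much factorization distorts an informed-subspace posterior. While it is small relative to $n$, it gives the total informed variance inflation. Once it is of order $n$, mean field stops concentrating and instead minimizes a smoothed loss with an explicit entropy penalty. Neither conclusion depends on convexity or on Gaussian factors.

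Some limits of scope remain. Theorem 3.2 keeps $m$ fixed and gives no rate. Theorem 4.2 lets $m$ grow, but its constants deteriorate if $c$ or $L$ does. Both results concern global optimization of the variational objective and a linear informed map. We have not verified their assumptions for a transformer posterior, and we report no experiments.

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Standard inequalities

We use the following known facts. For (T1), (T5), and (T6), see Boucheron et al. (2013).

**(T1) Gibbs principle.** For finite measurable $h\ge0$, the minimum of $\mathrm{KL}(q\|\gamma)+\mathbb E_qh$ is $-\log\mathbb E_\gamma e^{-h}$. It is attained only at $q\propto e^{-h}\gamma$.

**(T2) Anderson (1955).** If $X$ is centered Gaussian and $K$ is closed, convex, and symmetric, then $\Pr(X-a\in K)\le\Pr(X\in K)$ for every $a$.

**(T3) Price's theorem** (Voigtlaender, 2021). Let $f\in C^2$ have bounded Hessian, and let $S_\tau=(1-\tau)S_0+\tau S_1$ with $S_0,S_1\succeq0$. Then
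$$\tfrac{d}{d\tau}f_{S_\tau}(\beta)=\tfrac12\operatorname{tr}\{(S_1-S_0)\nabla^2f_{S_\tau}(\beta)\}.$$
The case of singular covariances follows by adding $\delta I$ and letting $\delta\downarrow0$ in the integrated identity.

**(T4) Brascamp & Lieb (1976).** If a law has density proportional to $e^{-V}$ on a convex set, and $\nabla^2V\succeq A^{-1}\succ0$ there, then $\operatorname{Var}f\le\mathbb E[\nabla f^\top A\nabla f]$.

**(T5) Gaussian transportation inequality.** For Lipschitz $f$, $|\mathbb E_qf-\mathbb E_\gamma f|^2\le2\operatorname{Lip}(f)^2\,\mathrm{KL}(q\|\gamma)$.

**(T6) Efron–Stein inequality.** Under a product law, $\operatorname{Var}f\le\sum_b\mathbb E\operatorname{Var}_bf$, where $\operatorname{Var}_b$ is the variance in block $b$ with the others fixed.

### A.2 The entropy cost of a small Gaussian component

**Lemma A.1 (Gaussian component of a product limit).** *Fix $m$ and assume (6). Let $q_n\in\mathcal Q_{\rm prod}$, and suppose the law of $T$ converges weakly. Then the limit equals $N(0,S)*\nu$ for some probability measure $\nu$ and some $S\succeq0$ with*

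$$\mathcal I(S)\le\liminf_nn^{-1}\mathrm{KL}(q_n\|\gamma).$$

*Proof.* Pass to a subsequence that realizes the lower limit. Below we take further subsequences freely and suppress the dependence of the blocks on $n$.

*Step 1: centering.* Tightness gives $\tau>0$ such that $|\mathbb Ee^{i\omega^\top T}|^2\ge1/2$ for all $n$ and all $\|\omega\|\le\tau$. Let $X_b'$ be an independent copy of $X_b$. Independence and $1-x\le-\log x$ give

$$\sum_b\mathbb E\{1-\cos\omega^\top(X_b-X_b')\}=\sum_b\big(1-|\mathbb Ee^{i\omega^\top X_b}|^2\big)\le\log2.$$

The average of $1-\cos\omega^\top x$ over $\|\omega\|\le\tau$ is continuous and positive for $x\ne0$. It is of order $\|x\|^2$ near zero and tends to one at infinity. It is therefore at least a constant multiple of $\min(\|x\|^2,1)$. Average over $\omega$, and use Fubini's theorem to fix a value $a_b$ of each $X'_b$. This gives

$$\sum_b\mathbb E\min(\|X_b-a_b\|^2,1)\le C, \tag{16}$$

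with $C$ independent of $n$.

*Step 2: a truncation scale.* Put $M(\delta)=\sum_b\Pr(\|X_b-a_b\|>\delta)$. By (16), $\int_0^12\delta^2M(\delta)\,d\delta/\delta\le C$. The interval $[n^{-1/4},n^{-1/8}]$ has logarithmic length $\frac18\log n$, so it contains a point $\delta_n$ with $\delta_n^2M(\delta_n)\le4C/\log n$. Hence

$$\delta_n\to0,\qquad\delta_n^2M(\delta_n)\to0,\qquad M(\delta_n)=o(\sqrt n).$$

*Step 3: the Gaussian component.* Let $\theta_b=\Pr(\|X_b-a_b\|>\delta_n)$. Realize $X_b=(1-B_b)X_b^0+B_bX_b^1$ with all variables on the right independent, within and across blocks. Here $B_b$ is Bernoulli with mean $\theta_b$. The variables $X_b^0$ and $X_b^1$ have the law of $X_b$ conditioned on $\|X_b-a_b\|\le\delta_n$ and on its complement, respectively. A variable whose conditioning event is null is set to $a_b$.

Write $\bar x_b=\mathbb EX_b^0$ and $\xi_b=X_b^0-\bar x_b$. Then $T=\Xi+Y-R$, where

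$$\Xi=\sum_b\xi_b,\qquad Y=\sum_b\{(1-B_b)\bar x_b+B_bX_b^1\},\qquad R=\sum_bB_b\xi_b.$$

The variables $\Xi$ and $Y$ are independent. We have $\|\xi_b\|\le2\delta_n$ and $\mathbb E\|\xi_b\|^2\le\mathbb E\|X_b^0-a_b\|^2\le\delta_n^2$. Step 2 and (16) then give

$$\mathbb E\|R\|^2=\sum_b\theta_b\mathbb E\|\xi_b\|^2\to0,\qquad\sum_b(1-\theta_b)\mathbb E\|\xi_b\|^2\le C.$$

Thus $\operatorname{Cov}(\Xi)$ is bounded, and we may assume it tends to some $S$. The Lindeberg–Feller theorem gives $\Xi\Rightarrow N(0,S)$. The variable $Y=T-\Xi+R$ is tight, so we may assume $Y\Rightarrow\nu$. The limit law of $T$ is therefore $N(0,S)*\nu$.

*Step 4: the entropy bound.* Fix $H\succeq0$. Put $Q(x)=\frac n2x^\top Hx$, $\lambda=n^{1/4}$, and $h=\min(Q,\lambda)$. We can write

$$e^{-h(x)}=e^{-\lambda}+\int_0^\lambda e^{-u}\mathbf 1\{Q(x)\le u\}\,du,$$

and each set $\{Q\le u\}$ is convex and symmetric. Applying (T1) and then (T2) to the factor $q_b$ gives

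$$\mathrm{KL}(q_b\|\gamma_b)+\mathbb E_{q_b}h(X_b-\bar x_b)\ge-\log\mathbb E_{\gamma_b}e^{-h(X_b-\bar x_b)}\ge-\log\mathbb E_{\gamma_b}e^{-h(X_b)}. \tag{17}$$

Since $\lambda\ge1$, we have $e^{-h}\le e^{-Q}+e^{-\lambda}Q$. Moreover,

$$\mathbb E_{\gamma_b}e^{-Q(X_b)}=\det(I+nU_bHU_b^\top)^{-1/2}\ge(1+n\|H\|)^{-m/2},\qquad\sum_b\mathbb E_{\gamma_b}Q(X_b)=\tfrac n2\operatorname{tr}H.$$

By $\log(x+y)\le\log x+y/x$, the right sides of (17) sum to at least

$$\tfrac12\Gamma_n(H)-\tfrac n2e^{-\lambda}(1+n\|H\|)^{m/2}\operatorname{tr}H=\tfrac12\Gamma_n(H)-o(1).$$

This error does not depend on the number of blocks. On the left side of (17), splitting on $B_b$ gives

$$\sum_b\mathbb E_{q_b}h(X_b-\bar x_b)\le\tfrac n2\operatorname{tr}\{H\operatorname{Cov}(\Xi)\}+\lambda M(\delta_n)=\tfrac n2\operatorname{tr}(HS)+o(n).$$

Relative entropy adds over blocks, so $\liminf n^{-1}\mathrm{KL}(q_n\|\gamma)\ge\frac12\{G(H)-\operatorname{tr}(HS)\}$. The matrix $S$ was chosen independently of $H$. Taking the supremum over $H$ finishes the proof. □

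### A.3 The limiting variational problem

*Proof of Theorem 3.2.* Write $\Phi_*=\inf\Phi$. Since $G(H)\le\operatorname{tr}H$, we have $\mathcal I(I)=0$, and so $0\le\Phi_*<\infty$.

For the upper bound, fix $(\beta,S)$ with $\mathcal I(S)<\infty$ and fix $\delta>0$. Put $S^\delta=S+\delta I$ and $\Psi_n(H)=G_n(H)-\operatorname{tr}(HS^\delta)$. These functions are concave and vanish at zero. Their locally uniform limit is at most $2\mathcal I(S)-\delta\operatorname{tr}H$.

Choose $r>2\mathcal I(S)/\delta$. For large $n$, $\Psi_n$ is negative where $\operatorname{tr}H=r$, and hence, by concavity, where $\operatorname{tr}H\ge r$. It therefore has a maximizer $H_n\succeq0$ with $\operatorname{tr}H_n\le r$, and $\limsup\Psi_n(H_n)\le2\mathcal I(S)$. Differentiating in positive semidefinite directions and in the directions $\pm H_n$ gives

$$S_n(H_n)\preceq S^\delta,\qquad\operatorname{tr}\{H_nS_n(H_n)\}=\operatorname{tr}(H_nS^\delta).$$

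By (4), for every $y\in\mathbb R^m$,

$$F_n\{N(Uy,D_n(H_n))\}=\tfrac12\|y\|^2+\tfrac n2\Psi_n(H_n)+n\,\ell_{S_n(H_n)}(y).$$

Averaging over $y\sim N(\beta,S^\delta-S_n(H_n))$ yields

$$\frac1n\inf_{\mathcal Q_{\rm Gauss}}F_n\le\frac{\|\beta\|^2+\operatorname{tr}S^\delta}{2n}+\tfrac12\Psi_n(H_n)+\ell_{S^\delta}(\beta).$$

Let $n\to\infty$, and then let $\delta\downarrow0$ using dominated convergence. Minimizing over $(\beta,S)$ shows that the upper limit is at most $\Phi_*$ for $\mathcal Q_{\rm Gauss}$, and hence also for $\mathcal Q_{\rm prod}$.

Now let $q_n$ be near-optimal in either family. Then $\mathbb E_{q_n}\ell(T)$ is bounded, so coercivity gives tightness. Along any subsequence on which the law of $T$ converges, Lemma A.1 and Fatou's lemma give

$$\Phi_*\ge\liminf_n\frac{F_n(q_n)}n\ge\mathcal I(S)+\int\ell_S(\beta)\,\nu(d\beta)=\int\Phi(\beta,S)\,\nu(d\beta)\ge\Phi_*.$$

Every subsequence has such a further subsequence, which proves (8). Equality forces $\Phi(\beta,S)=\Phi_*$ for $\nu$-almost every $\beta$. In particular, the minimum is attained. □

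### A.4 Consistency and the self-consistent law

*Proof of Corollary 3.3.* For $x\ge0$ and $r\ge1$,

$$\log(1+x)\le2(1+\log r)\frac{x}{1+x}+\frac xr.$$

To see this, use $\log(1+x)\le x$ when $x\le1$, and $\log(1+x)\le\log r+x/r$ when $x>1$. Sum the inequality over the eigenvalues of all the matrices $nU_bU_b^\top$, whose total is $nm$. This gives

$$G_n(I)\le2(1+\log r)\,s_n(I)/n+m/r.$$

If $s_n(I)=o(n)$, then $G_n(I)\to0$. Monotonicity and concavity give $0\le G_n(H)\le\max(1,\|H\|)G_n(I)$, so $G=0$ and $\mathcal I=0$. The unique minimizer of $\Phi$ is then $(t_0,0)$, and Theorem 3.2 gives $T\to t_0$.

Conversely, suppose $s_n(I)\ge\delta n$ along a subsequence, for some $\delta>0$. We may assume (6) there. For $\tau\ge1$, (4) gives $\tau\frac d{d\tau}\Gamma_n(\tau I)=s_n(\tau I)\ge\delta n$. Hence $G(\tau I)\ge\delta\log\tau$ and $\mathcal I(0)=\infty$. Every weak limit along this subsequence has $S\ne0$, so none is a point mass. □

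*Proof of Corollary 3.4.* Minimality in $\beta$ gives $\nabla\ell_S(\beta)=0$ and $H\succeq0$. Let $S'$ be any limit point of $S_n(H)$. Concavity of $G_n$ implies $G(H')\le G(H)+\operatorname{tr}\{(H'-H)S'\}$ for all $H'\succeq0$. Therefore $2\mathcal I(S')=G(H)-\operatorname{tr}(HS')$.

Compare $S$ with $(1-\tau)S+\tau S'$ and let $\tau\downarrow0$. Convexity of $\mathcal I$ and (T3) give

$$0\le\tfrac12\operatorname{tr}\{H(S'-S)\}+\mathcal I(S')-\mathcal I(S).$$

Hence $2\mathcal I(S)\le G(H)-\operatorname{tr}(HS)$, so $H$ attains the supremum in (7). This is the supergradient claim.

If $H\succ0$ and $E$ is symmetric, (5) shows that $S_n(H+\tau E)-S_n(H)=O(|\tau|)$ uniformly in $n$. Integrating and passing to the limit gives

$$G(H+\tau E)-G(H)=\tau\operatorname{tr}(ES')+O(\tau^2).$$

The left side is at most $\tau\operatorname{tr}(ES)$ for small $\tau$ of either sign. Thus $S'=S$. Since $S'$ was an arbitrary limit point, (10) follows from (4).

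Finally, suppose $\nabla^2\ell\succ0$. Let $(\beta_i,S^{(i)})$, $i=0,1$, be minimizers, with curvatures $H_i\succ0$. Using a common $Z$, set $z^{(i)}=U\beta_i+D_n(H_i)^{1/2}Z$ and $T_i=U^\top z^{(i)}$. By (4) and the preceding paragraphs, $T_i\Rightarrow N(\beta_i,S^{(i)})$, and the law of each $z^{(i)}$ has objective $n\Phi_*+o(n)$.

The midpoint of $z^{(0)}$ and $z^{(1)}$ has law in $\mathcal Q_{\rm Gauss}$. Its relative entropy is at most the average of theirs, because $\frac12\|\mu\|^2+\frac12\|A\|_F^2-\log\det A$ is convex in $(\mu,A)$ for $A\succ0$. By (8),

$$\limsup_n\mathbb E\Big[\tfrac12\ell(T_0)+\tfrac12\ell(T_1)-\ell\big(\tfrac{T_0+T_1}2\big)\Big]\le0.$$

The integrand is continuous and nonnegative, and it vanishes only on the diagonal. Every weak limit of the tight pair $(T_0,T_1)$ is thus supported on the diagonal. Its two marginals agree, so the minimizers coincide. □

### A.5 The two examples

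In this design $S_n(H)=(1+nH/p)^{-1}\to\alpha/(\alpha+H)$. For $v>0$, the supremum defining $\mathcal I(v)$ is attained at $H=\alpha(1/v-1)_+$, which gives (11).

For Example 3.5, apply Corollary 3.4 with $\ell'=\sigma-\rho$ and $\ell''=\sigma(1-\sigma)$. This gives both equations. For the inequality, use

$$\sigma(\beta+x)+\sigma(\beta-x)=1+\frac{\sinh\beta}{\cosh\beta+\cosh x}.$$

Averaging over $x\sim N(0,v)$ shows that $\rho>1/2$ forces $\beta>0$. Since $v>0$, it then shows that $\rho<\sigma(\beta)$.

For Example 3.6, if $v>1$ then $\ell_v(\beta)=\mathbb E\ell_1(\beta+\sqrt{v-1}Z)>\min\ell_1$. Minimizers therefore have $v\le1$. We also have $\Phi_*\le\Phi(0,1)\le1$ and $\ell(t)\ge\frac14\operatorname{dist}(t,\{0,a\})^2$. The triangle inequality in $L^2$ then gives $\operatorname{dist}(\beta,\{0,a\})\le3$.

On each of these two regions, with $v\le1$, the difference between $\ell_v(\beta)$ and the smoothing of the corresponding parabola tends to zero uniformly as $a\to\infty$. For a parabola with minimum $\Delta$ and curvature $J$, (11) gives $\min\Phi=\Delta+G(J)/2$. The two competing values are thus $G(2)/2$ and $1/4+G(1/2)/2$. The difference

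$$G(2)-G(1/2)=\int_{1/2}^2\frac{\alpha}{\alpha+h}\,dh$$

increases strictly in $\alpha$ from $0$ to $3/2$. It crosses $1/2$ at $\alpha_c$, which proves the claim.

### A.6 Localization of the optimal factors

From here on, Assumption 4.1 holds and $\eta\le\eta_0$. Constants depend only on $c$ and $L$, and $\eta_0$ is decreased finitely many times.

By (4), $\operatorname{tr}S_*\le s_*/(2cn)$. Also $S_*\succeq U^\top U/(1+nL)$. Together with $s_*\le\Gamma_n(J)$, these bounds give

$$1\le\|U\|_F^2\le Cs_*,\qquad\|S_*\|\ge\frac1{Cn},\qquad\frac1n\le C\eta,\qquad\varepsilon\le C\eta.$$

*Existence and stationarity.* The objective $F_n$ is weakly lower semicontinuous and dominates $\mathrm{KL}(\cdot\|\gamma)$, whose sublevel sets are weakly compact. Both families are closed within such a set, so minimizers exist. Fix a minimizer $q$ and write

$$\beta=\mathbb E_qT,\qquad g=\mathbb E_q\nabla\ell(T),\qquad H=\mathbb E_q\nabla^2\ell(T).$$

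In the Gaussian family, differentiation and (T3) give

$$\mathbb E_qz=-nUg,\qquad\operatorname{Cov}_q(z_b)^{-1}=I+nU_bHU_b^\top. \tag{18}$$

In the product family, put $\psi_b(x)=\mathbb E_q\ell(x+T-X_b)$. Finite relative entropy gives finite second moments, so $\psi_b$ is finite and has the derivative bounds of $\ell$. Optimizing one factor by (T1) gives

$$\frac{dq_b}{d\gamma_b}=\frac{e^{-n\psi_b(U_b^\top z_b)}}{\mathcal Z_b},\qquad-\log\mathcal Z_b=\mathrm{KL}(q_b\|\gamma_b)+n\mathbb E_q\ell(T)\le F_n(q). \tag{19}$$

These factors have Gaussian tails. Integration by parts shows that $\mathbb E_qz=-nUg$ holds here as well.

*An energy bound.* Evaluate $F_n$ at $N(Uw,D_*)$, using (4) and $\ell(t)\le\frac L2\|t-t_0\|^2$. In both families this gives

$$F_n(q)\le C_1n\eta,\qquad\mathbb E_q\min(\|T-t_0\|,1)\le\sqrt{C_1\eta/c}. \tag{20}$$

Assumption 4.1(i) implies

$$\|\nabla^2\ell(t)-J\|\le2L\min(\|t-t_0\|,1). \tag{21}$$

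Hence $cI\preceq H\preceq LI$ when $\eta_0$ is small.

**Lemma A.2 (Approximate Poincaré inequality).** *Let $D_{*,b}$ be block $b$ of $D_*$. In either family, every Lipschitz $C^1$ function $f$ of $z_b$ satisfies*

$$\operatorname{Var}_{q_b}f\le\frac Lc\,\mathbb E_{q_b}[\nabla f^\top D_{*,b}\nabla f]+\frac C{n^2}\operatorname{Lip}(f)^2. \tag{22}$$

*Proof.* In the Gaussian family, this follows from (18), (5), and (T4).

In the product family, $\mathbb E\psi_b(X_b)=\mathbb E\ell(T)\le C_1\eta$. Choose $a_b$ with $\psi_b(a_b)\le C_1\eta$. Then $Y=a_b+T-X_b-t_0$ satisfies

$$\mathbb E\min(\|Y\|^2,1)\le C_1\eta/c,\qquad\psi_b(a_b+x)=\mathbb E\ell(t_0+x+Y).$$

Set $r=c/(4L)$ and $\kappa=cr^2/16$. If $\|x\|\le r$, then (21) gives

$$\|\nabla^2\psi_b(a_b+x)-J\|\le2L\big(r+\sqrt{C_1\eta/c}\big)\le c,$$

so $\nabla^2\psi_b(a_b+x)\succeq cI$. For small $\eta_0$, the event $\|Y\|\le r/2$ has probability at least $1/2$. If $\|x\|>r$, Assumption 4.1(ii) on this event gives $\psi_b(a_b+x)\ge2\kappa$.

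Let $K$ be the convex set $\{z_b:\|U_b^\top z_b-a_b\|\le r\}$, and require $C_1\eta_0\le\kappa$. By (19) and (20),

$$dq_b/d\gamma_b\le e^{\kappa n}\ \text{ everywhere},\qquad dq_b/d\gamma_b\le e^{-\kappa n}\ \text{ outside }K.$$

Since $n\ge1/(C\eta_0)$, we may assume $q_b(K)\ge1/2$. Let $q_b^K$ be $q_b$ conditioned on $K$, and let $\bar f$ be the mean of $f$ under it. On $K$, the potential has Hessian at least $I+cnU_bU_b^\top\succeq(c/L)D_{*,b}^{-1}$. Thus (T4) bounds $\int_K(f-\bar f)^2dq_b$ by the first term of (22).

For the complement, note that $\mathrm{KL}(q_b^K\|\gamma_b)\le\kappa n+\log2$. By (T5), and (T4) applied to $\gamma_b$, we get $\mathbb E_{\gamma_b}(f-\bar f)^2\le Cn\operatorname{Lip}(f)^2$. Therefore

$$\int_{K^c}(f-\bar f)^2dq_b\le Cne^{-\kappa n}\operatorname{Lip}(f)^2\le Cn^{-2}\operatorname{Lip}(f)^2.$$

The variance is at most the sum of the two integrals. □

Apply (22) to each coordinate of $X_b$, and sum over coordinates and blocks. This gives

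$$v:=\operatorname{tr}\operatorname{Cov}_q(T)=\sum_b\operatorname{tr}\operatorname{Cov}_q(X_b)\le C\operatorname{tr}S_*+Cn^{-2}\|U\|_F^2\le Cs_*/n. \tag{23}$$

### A.7 Mean, covariance, and uniqueness

*Proof of Theorem 4.2.* Put $e=\beta-t_0$. By (20) and (23),

$$\min(\|e\|,1)\le\mathbb E\min(\|T-t_0\|,1)+\sqrt v\le C\sqrt\eta.$$

Thus $\nabla^2\ell\succeq cI$ on the segment from $t_0$ to $\beta$, and $e^\top\nabla\ell(\beta)\ge c\|e\|^2$. In a Taylor expansion about $\beta$ the linear terms have mean zero, so

$$\|g-\nabla\ell(\beta)\|\le Lv/2,\qquad\|H-\nabla^2\ell(\beta)\|\le Lv/2.$$

The mean equation reads $e=-U^\top U(ng+w)$, which implies $e^\top(g+w/n)\le0$. Combining these inequalities gives $c\|e\|\le Lv/2+\|w\|/n$. Hence $\|e\|\le C\varepsilon$ and $\|H-J\|\le C\varepsilon$. By (5),

$$(1-C\varepsilon)D_*\preceq D_n(H)\preceq(1+C\varepsilon)D_*. \tag{24}$$

With (18), this proves (13) for Gaussian factors.

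*General factors.* Let $V_b(z_b)=\frac12\|z_b\|^2+n\psi_b(U_b^\top z_b)$ and $y_b=z_b-\mathbb Ez_b$. Since $\mathbb E\nabla^2\psi_b(X_b)=H$,

$$P_b:=\mathbb E\nabla^2V_b=I+nU_bHU_b^\top.$$

Integration by parts gives $\mathbb E\nabla V_b=0$, $\mathbb E[\nabla V_b\,y_b^\top]=I$, and $\mathbb E[\nabla V_b\nabla V_b^\top]=P_b$. Expanding the covariance of $\zeta_b=\nabla V_b-P_by_b$ yields the Cramér–Rao bound with its exact remainder:

$$\operatorname{Cov}(z_b)=P_b^{-1}+P_b^{-1}\operatorname{Cov}(\zeta_b)P_b^{-1}. \tag{25}$$

For a fixed vector $x$, the function $f=x^\top\zeta_b$ has

$$\nabla f=nU_b\{\nabla^2\psi_b(X_b)-H\}U_b^\top x,\qquad\operatorname{Lip}(f)\le2nL\|U_b^\top x\|.$$

The vector $\{\nabla^2\psi_b(X_b)-H\}U_b^\top x$ is centered and is an $L\|U_b^\top x\|$-Lipschitz function of $X_b$. Its mean squared norm is therefore at most $L^2v\|U_b^\top x\|^2$. Also $nU_b^\top D_{*,b}U_b\preceq(2c)^{-1}I$. Lemma A.2 and (23) now give

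$$\operatorname{Var}(x^\top\zeta_b)\le C(nv+1)\|U_b^\top x\|^2\le Cs_*\|U_b^\top x\|^2\le C\varepsilon\,x^\top P_bx. \tag{26}$$

By (25), $D_n(H)\preceq\operatorname{Cov}_q(z)\preceq(1+C\varepsilon)D_n(H)$. Together with (24), this proves (13).

*Gaussian uniqueness.* Take two Gaussian minimizers with quantities $\beta_i,g_i,H_i$, and let $\Sigma_i=S_n(H_i)$. Put $d_H=\|H_1-H_0\|$ and $d_\beta=\|\beta_1-\beta_0\|$. By (5), $\pm(\Sigma_1-\Sigma_0)\preceq Cd_HS_*$, so $\Sigma_1-\Sigma_0$ has trace norm at most $C\varepsilon d_H$. Applying (T3) to directional derivatives of $\ell$ gives

$$\sup_t\|\nabla^k\ell_{\Sigma_1}(t)-\nabla^k\ell_{\Sigma_0}(t)\|\le C\varepsilon d_H,\qquad k=1,2.$$

The case $k=2$ gives $d_H\le Ld_\beta+C\varepsilon d_H$. Next, (18) implies $(\beta_1-\beta_0)^\top(g_1-g_0)\le0$. On the segment between the two means, $\nabla^2\ell_{\Sigma_0}$ is within $C\varepsilon$ of $J$, and so is at least $cI$. The case $k=1$ then gives $cd_\beta\le C\varepsilon d_H$. For small $\eta_0$ these two bounds force $d_H=d_\beta=0$. Hence $g_0=g_1$, and the minimizers agree by (18). □

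### A.8 Predictive functions and sharpness

*Proof of Corollary 4.3.* Equation (14) follows from (13) and $n\operatorname{tr}(JS_*)=s_*$.

For (15), put $\bar a=\mathbb E\nabla f(T)$ and $\tilde f(t)=f(t)-\bar a^\top t$. Taylor expansion about $\beta$ gives $\|\bar a-a\|\le\|e\|+v/2\le C\varepsilon$. By (13),

$$|\operatorname{Var}(\bar a^\top T)-a^\top S_*a|\le C\varepsilon\|S_*\|.$$

We have $\mathbb E\nabla\tilde f(T)=0$, $\mathbb E\|\nabla\tilde f(T)\|^2\le v$, and $\operatorname{Lip}(\tilde f)\le2$. By (T6) and (22),

$$\operatorname{Var}\tilde f(T)\le Cv\|S_*\|+Cn^{-2}\|U\|_F^2\le C\varepsilon\|S_*\|.$$

It remains to bound the cross term. In the Gaussian family, take $V_b=\frac12y_b^\top P_by_b$ and $\zeta_b=0$. In both families $y_b=P_b^{-1}(\nabla V_b-\zeta_b)$, and integration by parts gives $\mathbb E[\tilde f(T)\nabla V_b]=U_b\mathbb E\nabla\tilde f(T)=0$. Therefore

$$\operatorname{Cov}\{\bar a^\top T,\tilde f(T)\}=-\operatorname{Cov}\{W,\tilde f(T)\},\qquad W=\sum_b\bar a^\top U_b^\top P_b^{-1}\zeta_b.$$

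Independence, (26), and (24) give $\operatorname{Var}W\le C\varepsilon\,\bar a^\top S_n(H)\bar a\le C\varepsilon\|S_*\|$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Proposition 4.5.* (a) Here $t_0=w=0$ and $J=1/4$, so $S_*=4\varepsilon$. Also $\eta=(p/n)\log\{1+n/(4p)\}$, which is uniformly small for $p\le\delta n$ when $\delta$ is small. Since $\ell''=\frac14-(\sigma-\frac12)^2$, applying (15) to $f=\sigma$ gives

$$J-H\ge\operatorname{Var}_q\sigma(T)\ge(\tfrac1{16}-C\varepsilon)S_*\ge\varepsilon/8.$$

By (18) or (25), $\operatorname{Var}_q(z_j)\ge(1+nH/p)^{-1}$. As $p/n+H\le1$,

$$\frac{\operatorname{Var}_q(z_j)}{(D_*)_{jj}}\ge1+\frac{J-H}{p/n+H}\ge1+\frac\varepsilon8.$$

(b) Take $\ell(t)=1-e^{-\|t\|^2/2}$, $U=I_m$, and $m=\lfloor n/\sqrt{\log n}\rfloor$. Each derivative of order two to four has operator norm at most $C(1+\|t\|)^4e^{-\|t\|^2/2}$. Thus Assumption 4.1 holds with absolute constants, $J=I$, and $w=0$. We have $D_*=I/(1+n)$ and $\varepsilon\le m/n\to0$.

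Every minimizer satisfies $\mathrm{KL}(q\|\gamma)\le F_n(\gamma)\le n$. If $\operatorname{Cov}_q(z)\preceq2D_*$, the maximum-entropy property of Gaussians would give

$$\mathrm{KL}(q\|\gamma)\ge\frac m2\Big(\log\frac{1+n}2-1\Big),$$

which exceeds $n$ for large $n$. Hence (13) fails. □
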